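\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Personalization with Few Actions under Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a platform searches for the largest action a user tolerates, and she may leave each time it overshoots. How many distinct actions does it need to come within $\epsilon$ of the optimal discounted reward? In the feedback model of Johari and Schmit, we show that the answer is $\Theta(\log^2(1/\epsilon))$. The upper bound holds for every threshold distribution. The lower bound holds for every distribution with a positive Lipschitz density, provided the user has some chance of forgiving an overshoot. For these distributions, the optimal policy experiments forever on a positive fraction of users. We also find the exact worst-case ratio between optimal and constant policies, and show that it has a phase transition.
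\end{abstract}

\section{Introduction}

A platform that personalizes a service must decide how many versions of it to maintain. A utility can support only so many throttling schedules, a publisher so many mailing frequencies, and a seller so many prices.

We study this question in the feedback model of \citet{JS}. A user has a hidden threshold $\theta$ drawn from a known distribution $F$. An action up to the threshold earns a reward. An action above it earns nothing, and the user then stays only with probability $p$. Rewards are discounted by a factor $\gamma$.

Two of their results suggest that few actions are needed. When $p=0$, a single action is optimal (their Proposition~1). When $p>0$ and regularity conditions hold, the optimal policy stops experimenting once $\theta$ is confined to a short interval (their Proposition~9). They call this \emph{partial learning}. Neither result bounds the number of actions when $p>0$, and a grid gives only the bound $O(1/\epsilon)$ for a loss of $\epsilon$. We determine how far both results extend.

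In Section~\ref{sec:model}, we set up the model and show that partial learning does not imply that experimentation ends. Even when $F$ is uniform, a positive fraction of users never reach a short interval, and see a new action in every period.

In Section~\ref{sec:partial}, we prove our main result. For every $F$, including discrete and singular distributions, $O(\log^2(1/\epsilon))$ actions suffice for the whole population. For every $p>0$ and every $F$ with a positive Lipschitz density, this many are necessary. Thus the uniform distribution, the running example of \citet{JS}, is already a worst case up to constants.

Finally, in Section~\ref{sec:constant}, we turn to relative guarantees. If $\gamma(1+p)<1$, constant policies lose a factor of exactly $(1-\gamma)/(1-\gamma-p\gamma)$ in the worst case. If $\gamma(1+p)\ge1$, no fixed number of actions guarantees any positive fraction of the optimum.

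\paragraph{Related work}
The case $p=1$ is the reservation price problem of \citet{ABHJ}, who show that discounting leads to incomplete learning. Our Proposition~\ref{prop:forever} is a qualitative statement in the same spirit, and we do not claim it is new for that case. \citet{KL} study the same search over a finite horizon and measure regret against a seller who knows $\theta$. Our benchmark is the optimal policy. \citet{RFT} consider a fixed patience budget, and approximate the optimal policy by stopping on short intervals, with a loss polynomial in their length.

Counting actions is analogous to measuring menu size in mechanism design \citep{BGN}. For general control problems, \citet{SLY} obtain polynomial rates for quantized policies under continuity assumptions. We know of no earlier polylogarithmic bound, or matching lower bound, for the present problem. Section~\ref{sec:constant} uses two standard tools: equal-revenue distributions, and the Kraft identity for letters of unequal cost \citep{Karp}.

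\section{Feedback model}\label{sec:model}

\subsection{Formal setup and notation}

The threshold $\theta$ is drawn once from $F$, and we write $\mu$ for its law. In each period the platform picks $x$ from a closed set $\X\subset\mathbb{R}_+$. If $x\le\theta$, the action is \emph{accepted} and earns $r(x)$. Otherwise it is \emph{rejected}, earns nothing, and the user leaves with probability $1-p$. The platform observes the outcome. We fix $\gamma\in(0,1)$ and write
\[
a=1-\gamma,\qquad \beta=p\gamma,\qquad\text{so that } 1-\beta\ge a.
\]

A \emph{history} $\sigma$ is a finite string of acceptances ($+$) and rejections ($-$). Its \emph{weight} $w_\sigma$ has a factor $\gamma$ for each acceptance and a factor $\beta$ for each rejection. A policy assigns an action $x_\sigma$ to each history. Its expected discounted reward from threshold $\theta$, normalized by $1-\gamma$, is the \emph{payoff}
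\[
W(\theta)=a\sum_\sigma w_\sigma\, r(x_\sigma)\,\ind\{\theta\text{ generates the history }\sigma+\}.
\]
Its value is $\E W(\theta)$. Randomized policies are mixtures of these and do no better. Let $V^*$ be the supremum of the value over all policies, and $V_m$ the supremum over policies that use at most $m$ distinct actions across all histories.

Except in Theorem~\ref{thm:upper}, which allows general rewards, we take $\theta\in[0,1]$, $\X=\mathbb{R}_+$ and $r(x)=x$. Actions above $1$ are never accepted, so their reward is immaterial. In this case $0\le W(\theta)\le\theta$.

\subsection{Optimal policies}

The platform's knowledge is an interval $I=[l,u)$ containing $\theta$. Let $J(I)=J(l,u)$ be the supremum of $\int_I W\,d\mu$ over all policies. By definition, $J$ is monotone under inclusion, subadditive over partitions, and satisfies
\[
l\mu(I)\le J(I)\le u\mu(I).
\]
We use these facts throughout. An action $x$ splits $I$ into $I^+=I\cap[x,\infty)$ and $I^-=I\cap[0,x)$, and
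\begin{equation}\label{eq:bellman}
J(I)=\sup_x\ \big\{a x\mu(I^+)+\gamma J(I^+)+\beta J(I^-)\big\}.
\end{equation}
We call $I$ \emph{settled} if $J(I)=l\mu(I)$, that is, if playing $l$ forever is optimal. If $I$ is unsettled, every maximizer in \eqref{eq:bellman} has $l<x<u$ and $\mu(I^+)>0$. Indeed, $x\le l$ yields at most $al\mu(I)+\gamma J(I)$, and $\mu(I^+)=0$ yields at most $\beta J(I)$.

Our negative results apply to the following distributions.

\begin{assumption}\label{as:smooth}
$F$ has a positive Lipschitz density $f$ on $[0,1]$.
\end{assumption}

\begin{prop}\label{prop:forever}
Suppose $p>0$ and Assumption~\ref{as:smooth} holds. Then an optimal policy exists, and there is $\bar\theta<1$ such that every optimal policy plays a strictly increasing infinite sequence of actions to each user with $\theta\ge\bar\theta$.
\end{prop}

The appendix contains the proofs of all statements.

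To see the idea, suppose that $x$ were the last increase. When the platform chose $x$, a rejection would have sent it back to a strictly lower action. Once $x$ is accepted, its fallback improves to $x$ itself. A small further increase, which was previously break-even, is now profitable.

\section{Partial learning}\label{sec:partial}

Without regularity, no interval is short enough to be settled for every $F$, since nearly all of its mass may sit near its upper end. We show that a form of partial learning nevertheless holds on the intervals that an optimal policy reaches.

\subsection{Upper bound}

Suppose first that $F$ is supported on the grid $\{0,1/N,\dots,1\}$. Rounding an action in $[0,1]$ up to the grid preserves its outcome, so \eqref{eq:bellman} has a grid maximizer at every unsettled interval.

We build an \emph{optimal tree} from the root $[0,1+1/N)$. A settled node $[l,u)$ is a leaf, where $l$ is played forever. An unsettled node $I$ is split into $I^-$ and $I^+$ at a grid maximizer. The tree is finite and describes an optimal policy.

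A \emph{run} is a maximal path whose edges are all acceptances. An internal node $I$ is a \emph{restart} if $I^-$ is also internal, so that a rejection starts a new run of experiments.

\begin{prop}\label{prop:structure}
For every distribution on the grid and every $p\in[0,1]$, an optimal tree has the following properties.
\begin{enumerate}
\item[(i)] No node $[l,u)$ with $u-l\le(1-\gamma)^3u/4$ is a restart.
\item[(ii)] At most $C_\gamma\log(2N)$ nodes with $l>0$ are restarts, where $C_\gamma$ depends only on $\gamma$.
\end{enumerate}
\end{prop}

Part (i) says that once the interval is short, the next rejection is the last. The reason is that its lower endpoint was itself chosen optimally. There must therefore be substantial mass just above it, which makes further experiments there too costly. For part (ii), we group nodes by the approximate logarithms of their endpoints. There are $O(\log N)$ groups, and we show that each contains a bounded number of restarts.

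\begin{theorem}\label{thm:upper}
Let $F$ be any distribution, $\X$ any nonempty closed action set, $r:\X\to[0,1]$ upper semicontinuous, and $p\in[0,1]$. For every $\epsilon\in(0,1)$, some policy with at most
\[
C'_\gamma\log^2(2/\epsilon)
\]
distinct actions has value at least $V^*-\epsilon$. The constant $C'_\gamma$ depends only on $\gamma$ and is polynomially bounded in $1/(1-\gamma)$.
\end{theorem}

We round rewards to a grid and cut the optimal tree at depth $O(\log(1/\epsilon))$. A binary tree of this depth could have polynomially many nodes in $1/\epsilon$. By Proposition~\ref{prop:structure}, this one has only logarithmically many runs of experiments.

\subsection{Lower bound}

The order in Theorem~\ref{thm:upper} cannot be improved for any distribution satisfying Assumption~\ref{as:smooth}.

\begin{theorem}\label{thm:lower}
Suppose $p>0$ and Assumption~\ref{as:smooth} holds. There is a constant $C=C(F,p,\gamma)$ such that
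\[
V^*-V_m\ge e^{-C\sqrt m}\qquad\text{for all } m\ge1.
\]
Consequently $V^*-V_m=e^{-\Theta(\sqrt m)}$, and the least number of actions in an $\epsilon$-optimal policy is $\Theta(\log^2(1/\epsilon))$.
\end{theorem}

Consider the users who reject the first $j$ actions and accept all later ones. In a best policy with $m$ actions, there is some $j\le\sqrt m$ for which these users see at most $\sqrt m$ further experiments. The first-order conditions show that the incentive to experiment decays at most geometrically along this history. One more action then gains $e^{-O(\sqrt m)}$.

\section{Constant policies}\label{sec:constant}

We now measure loss as a fraction of $V^*$, and exclude the trivial case $\theta=0$ almost surely. Let $V_c=\sup_x x\mu[x,\infty)$ be the best value of a constant policy. Let $V_o=\E\theta$ be the value of an oracle that observes $\theta$. Then $V_c\le V^*\le V_o$.

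\paragraph{The value of feedback}
Take the empty history and all histories that end in a rejection. List their weights, with multiplicity, as $b_1\ge b_2\ge\cdots$, so that $b_1=1$ and $b_2=\beta$. Define $B(K)=b_1+\dots+b_K$ for integers $K\ge1$, and interpolate linearly.

\begin{theorem}\label{thm:frontier}
Let $p>0$. For every real $K\ge1$,
\[
\sup\big\{V^*/V_c\ :\ F\text{ satisfies }V_o\le KV_c\big\}=B(K).
\]
If $s>0$ solves $\gamma^s+(p\gamma)^s=1$, then $\beta i^{-1/s}\le b_i\le i^{-1/s}$. As $K\to\infty$,
\[
B(K)=\begin{cases}
\dfrac{1-\gamma}{1-\gamma-p\gamma}-\Theta(K^{1-1/s}) & \text{if }\gamma(1+p)<1,\\[2mm]
\Theta(\log K) & \text{if }\gamma(1+p)=1,\\[1mm]
\Theta(K^{1-1/s}) & \text{if }\gamma(1+p)>1.
\end{cases}
\]
\end{theorem}

Letting $p\to0$ recovers the optimality of constant policies. For $\gamma=0.9$, the ratio is unbounded as soon as $p\ge1/9$.

\paragraph{Relative loss}
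The same transition decides whether Theorem~\ref{thm:upper} has a relative version. Even when it does, the rate is only polynomial.

\begin{prop}\label{prop:relative}
Let $p>0$. The worst-case relative loss $\sup_F(1-V_m/V^*)$ is $\Theta(m^{1-1/s})$ if $\gamma(1+p)<1$. Otherwise it equals $1$ for every $m$.
\end{prop}

\section{Conclusion}

One action is optimal when users never forgive an overshoot. With any chance of forgiveness, the number needed for additive loss $\epsilon$ becomes $\Theta(\log^2(1/\epsilon))$ for positive Lipschitz densities, and no distribution needs more. For relative loss, the simplicity of good policies survives exactly when $\gamma(1+p)<1$.

\subsection{Further directions}

\paragraph{Patient platforms}
Our bounds are tight in $\epsilon$ for fixed parameters. We have not optimized $C'_\gamma$, and the joint dependence on $\epsilon$ and $1-\gamma$ remains open.

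\paragraph{Noisy feedback}
The proofs use that the platform's knowledge is an interval. We do not know whether polylogarithmically many actions suffice when the threshold fluctuates over time.

\appendix
\section{Proofs}

\subsection{Optimal policies}

Our first lemma is a variant of Proposition~1 of \citet{JS}, in which a rejection leaves a salvage value.

\begin{lemma}\label{lem:test}
If $I=[l,u)$ is unsettled and $l>\beta u$, then some $y\in(l,u)$ satisfies
\[
(y-l)\mu[y,u)>(l-\beta u)\mu[l,y).
\]
\end{lemma}

\begin{proof}
Take any policy. Let $x_0,x_1,\dots$ be its actions while all are accepted, and let $y_t=\min\{u,\max\{l,x_0,\dots,x_t\}\}$. A threshold $\theta\in I$ accepts all actions through time $t$ exactly when $\theta\ge y_t$. After a first rejection at time $T$, the remaining payoff is at most $\gamma^T\beta u$. Hence
\[
W(\theta)\le a\sum_{t\ge0}\gamma^t\big(y_t\ind\{\theta\ge y_t\}+\beta u\,\ind\{\theta<y_t\}\big).
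\]
Integrating gives $J(I)\le\sup_{l\le y\le u}\{y\mu[y,u)+\beta u\mu[l,y)\}$. Since $J(I)>l\mu(I)$, some $y\in[l,u]$ satisfies the stated inequality, and neither endpoint does.
\end{proof}

Under Assumption~\ref{as:smooth} we take $[0,1)$ as the root. Let $f_0$ and $f_1$ be the minimum and maximum of $f$, let $\kappa=f_0/f_1$, and let $C_0=f_1+\mathrm{Lip}(f)$. Define
\[
e_u(x)=\mu[x,u)-(1-\beta)xf(x).
\]
On $[x,u)$, instead of playing $x$ forever, we can try $x+h$, keep it if it is accepted, and return to $x$ otherwise. The gain is
\[
h\mu[x+h,u)-(1-\beta)x\mu[x,x+h)\ge he_u(x)-C_0h^2 .
\]
If $e_u(x)>0$, we may take $h=e_u(x)/(2C_0)\le(u-x)/2$, and obtain
\begin{equation}\label{eq:gain}
J(x,u)-x\mu[x,u)\ge e_u(x)^2/(4C_0).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:forever}]
Monotonicity and subadditivity show that $J$ is $f_1$-Lipschitz in each endpoint. Thus the supremum in \eqref{eq:bellman} is attained. Always playing a maximizer is optimal, because the payoff from time $T$ on is at most $\gamma^T$. Conversely, every optimal policy plays a maximizer at each history of positive probability.

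The root is unsettled. Suppose $[l,1)$ is unsettled, and let $x\in(l,1)$ be a maximizer. We claim that $[x,1)$ is unsettled. If it were settled, then
\[
J(l,1)=x\mu[x,1)+\beta J(l,x).
\]
Some optimal policy for $[l,x)$ starts with an action $y<x$. Its payoff on $[l,x)$ is at most $\omega=ay+\gamma x<x$, so $J(l,x-h)\ge J(l,x)-\omega\mu[x-h,x)$. Playing $x-h$ in place of $x$ therefore achieves at least
\[
J(l,1)+h\big(f(x)(x-\beta\omega)-\mu[x,1)\big)+o(h).
\]
By optimality, $\mu[x,1)\ge f(x)(x-\beta\omega)$. Hence $e_1(x)\ge\beta f(x)(x-\omega)>0$, and \eqref{eq:gain} gives a contradiction.

By induction, the actions $x_t$ along the history of acceptances increase strictly, and each $[x_t,1)$ is unsettled. If $x_t>\beta$, Lemma~\ref{lem:test} gives $1-x_t>\kappa(x_t-\beta)$. In either case, $x_t<\bar\theta:=(1+\kappa\beta)/(1+\kappa)<1$.
\end{proof}

\subsection{Upper bound}

The next three lemmas concern an optimal tree for a distribution on the grid.

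\begin{lemma}\label{lem:anchor}
If $[l,u)$ is a node and $0<l<y<u$, then $a(y-l)\mu[y,u)\le J(l,y)$.
\end{lemma}

\begin{proof}
The action $l$ was played at an ancestor $[l_0,u_0)$ with $u_0\ge u$. Comparing it with $y$ in \eqref{eq:bellman} gives
\[
al\mu[l,u_0)+\gamma J(l,u_0)+\beta J(l_0,l)\ge ay\mu[y,u_0)+\gamma J(y,u_0)+\beta J(l_0,y).
\]
We have $J(l,u_0)\le J(l,y)+J(y,u_0)$ and $J(l_0,l)\le J(l_0,y)$. Therefore
\[
a(y-l)\mu[y,u_0)\le al\mu[l,y)+\gamma J(l,y)\le J(l,y).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mass}
If $I=[l,u)$ is a restart with action $x$, and $l\ge(1-a/2)x$, then $\mu(I^-)>\frac{a^2}{2}\mu(I^+)$.
\end{lemma}

\begin{proof}
Note that $l-\beta x\ge ax/2>0$. Take $y\in(l,x)$ from Lemma~\ref{lem:test} applied to $I^-$. Using Lemma~\ref{lem:anchor} at $I$ in the last step,
\[
(y-l)\mu(I^-)>\frac{ax}{2}\mu[l,y)\ge\frac a2J(l,y)\ge\frac{a^2}{2}(y-l)\mu(I^+).\qedhere
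\]
\end{proof}

\begin{lemma}\label{lem:run}
Let $I_0,\dots,I_n$ be nodes with $I_{k+1}=I_k^+$, whose lower endpoints satisfy $l_0\ge(1-a/2)l_n>0$. Then $J(I_n)\ge\frac a2J(I_0)$, and the number of restarts among these nodes is at most
\[
Q=2+\frac{\log(4/a^2)}{\log(1+a^2/2)}.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge1$, so that $\mu(I_0)>0$. For $k<n$,
\begin{equation}\label{eq:step}
J(I_k)\le al_{k+1}\mu(I_{k+1})+\gamma J(I_{k+1})+\beta l_n\mu(I_k^-).
\end{equation}
The first two terms sum to at most $J(I_{k+1})$. Summing over $k$, and using $l_0\mu(I_0)\le J(I_0)$, we get
\[
J(I_0)\le J(I_n)+\beta l_n\mu(I_0)\le J(I_n)+\frac{1-a}{1-a/2}J(I_0).
\]
This proves the first claim.

Next, combine $J(I_n)\le J(I_{n-1})$ with \eqref{eq:step} for $k=n-1$. This gives the first inequality in
\[
l_n\mu(I_{n-1})\ge aJ(I_n)\ge\frac{a^2}{2}l_0\mu(I_0)\ge\frac{a^2}{4}l_n\mu(I_0).
\]
By Lemma~\ref{lem:mass}, each restart $I_k$ with $k\le n-2$ has $\mu(I_k)\ge(1+a^2/2)\mu(I_{k+1})$. There are thus at most $Q-2$ such restarts.
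\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Put $\eta=a^3/4$, and call a node $[l,u)$ \emph{wide} if $u-l>\eta u$.

For (i), let $I=[l,u)$ be internal and not wide. Then
\[
l\mu(I)<J(I)\le u\mu(I^+)+\beta u\mu(I^-),
\]
so $(l-\beta u)\mu(I^-)<(u-l)\mu(I^+)$. Since $l-\beta u\ge au/2$, we get $\mu(I^-)\le\frac{a^2}{2}\mu(I^+)$. By Lemma~\ref{lem:mass}, $I$ is not a restart.

For (ii), put $\delta=a^4\eta/8$ and $\rho=1/(1-\delta)$. Divide $(0,\infty)$ into \emph{windows} $[\rho^i,\rho^{i+1})$, $i\in\mathbb{Z}$. A wide node $[l,u)$ with $l>0$ has \emph{type} $(i,j)$ if $l$ lies in window $i$ and $u$ in window $j$. Since $\delta<\eta$, we have $i<j$. By (i), every restart with $l>0$ has a type.

\emph{There are few types.} Positive endpoints lie in $[1/N,2]$, which meets $M\le2+\log(2N)/\delta$ windows. Any two nodes are nested or disjoint, so no two types satisfy $i<i'<j<j'$. The types are therefore noncrossing chords on $M$ points, and there are at most $2M$ of them.

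\emph{Each type is a path.} Any two nodes of type $(i,j)$ contain the points just below $\rho^{i+1}$, so one is an ancestor of the other. Every node between them is wide and has the same type.

\emph{Each such path has at most one rejection edge.} Otherwise, consider two successive rejection edges,
\[
[l,u)\to[l,y)\qquad\text{and}\qquad[l',y)\to[l',y'),
\]
with only acceptances, possibly none, between them. Here $l\le l'$ share a window, and so do $y'<y<u$. Comparing the optimal action $y$ at $[l,u)$ with $y'$ gives
\[
y'\mu[y',u)+\beta J(l,y')\le J(l,u)\le u\mu[y,u)+\beta J(l,y')+\beta y\mu[y',y).
\]
Thus $(y'-\beta y)\mu[y',y)\le(u-y')\mu[y,u)$, and hence
\begin{equation}\label{eq:small}
\frac a2\,y\mu[y',y)\le\delta u\mu[y,u).
\end{equation}
On the other hand, $y'$ is optimal at $[l',y)$, so $J(l',y)\le y\mu[y',y)+\beta J(l',y)$. Together with Lemmas~\ref{lem:run} and~\ref{lem:anchor}, this gives
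\begin{equation}\label{eq:large}
y\mu[y',y)\ge aJ(l',y)\ge\frac{a^2}{2}J(l,y)\ge\frac{a^3}{2}(y-l)\mu[y,u).
\end{equation}
Since $\mu[y,u)>0$, inequalities \eqref{eq:small} and \eqref{eq:large} imply $y-l\le4\delta u/a^4=\eta u/2$. But $[l,u)$ is wide, so $y-l>(\eta-\delta)u>\eta u/2$, a contradiction.

Each type thus consists of at most two pieces to which Lemma~\ref{lem:run} applies. In total, at most $4QM$ nodes with $l>0$ are restarts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N=\lceil2/\epsilon\rceil$. Define $v(\theta)$ as the largest grid point $g$ such that either $g=0$, or $r(x)\ge g$ for some $x\in\X$ with $x\le\theta$. The function $v$ is nondecreasing. Let $\tilde V$ be the optimal value of the \emph{grid problem}, which has threshold $v(\theta)$ and linear reward.

We first show that $\tilde V\ge V^*-1/N$. For each $g$ in the support of $v(\theta)$, draw $\theta_g$ in advance from the law of $\theta$ given $v(\theta)=g$, independently of the user. Then $\theta_g$ increases with $g$, and $\theta_{v(\theta)}$ has distribution $F$. Given a policy for the original problem, replace each action $x$ by the least $g$ with $\theta_g\ge x$, or by an action above $1$ if there is none. The new action is accepted by $v(\theta)$ exactly when $x\le\theta_{v(\theta)}$. It then earns $g=v(\theta_g)\ge r(x)-1/N$. Averaging over the draws proves the inequality.

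Now take an optimal tree for the grid problem, and make every node at depth $T=\lceil\log(2/\epsilon)/a\rceil$ a leaf. This loses at most $\gamma^T\le\epsilon/2$. The nodes with $l=0$ form a path, so at most $T$ of the remaining restarts have $l=0$. Every run with an internal node starts at the root or at the rejected child of a restart. There are thus at most $1+T+4QM$ such runs, each with at most $T$ internal nodes. Each leaf repeats an earlier action or plays $0$. The number of actions is at most
\[
1+T(1+T+4QM)=O\big(a^{-10}\log(2/a)\log^2(2/\epsilon)\big).
\]

Finally, we return to the original problem. Each positive action $g$ in the tree is accepted with positive probability. Hence the closed set $\{x\in\X:r(x)\ge g\}$ is nonempty and has a least element $x_g$. We have $x_g\le\theta$ exactly when $g\le v(\theta)$, so replacing $g$ by $x_g$ preserves outcomes and does not lower rewards. The action $0$ occurs only at a leaf and may be replaced by any action. The resulting value is at least $V^*-1/N-\epsilon/2\ge V^*-\epsilon$.
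\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $U_m\ge V_m$ be the supremum of the value over policies that use at most $m$ positive actions and may also use $0$.

\emph{A best finite tree.} For a fixed finite action set containing $0$, the construction of Section~\ref{sec:partial} applies to the restricted value function. It gives an optimal policy in the form of a finite tree with root $[0,1)$. Each internal node is split at an interior point, these points are distinct, and each leaf plays its lower endpoint forever.

There are finitely many tree shapes with at most $m$ internal nodes. For each shape, the value is continuous on the compact set of weakly ordered split points in $[0,1]$. So $U_m$ is attained by some policy, and hence by a tree of the above form. Fix such a tree. Each split point can be moved slightly in either direction, so the derivative of the value with respect to it vanishes.

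\emph{First-order conditions.} Consider an internal node $I=[l,u)$ with action $x$. Let $[x,\bar x)$ be the leaf reached from $I^+$ by $k\ge0$ rejections. Let $\omega$ be the payoff, starting from $I^-$, of a threshold just below $x$. If $I^-$ is a leaf, then $\omega=l$. Otherwise $\omega$ is a weighted average of the actions on the run starting at $I^-$. In both cases $\omega<x$.

Raising $x$ increases the reward at $I$ and at the leaf $[x,\bar x)$. It also changes the payoff of thresholds just above $x$ from $(a+\gamma\beta^k)x$ to $\beta\omega$. The node has positive weight because $p>0$, so
\begin{equation}\label{eq:foc}
a\mu[x,u)+\gamma\beta^k\mu[x,\bar x)=f(x)\big((a+\gamma\beta^k)x-\beta\omega\big).
\end{equation}
For $k=0$ and $k=1$, this rearranges to
\begin{equation}\label{eq:foc01}
\beta f(x)(x-\omega)=\begin{cases}e_u(x)&\text{if }k=0,\\ a\,e_u(x)+\gamma\beta\mu[x,\bar x)&\text{if }k=1.\end{cases}
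\end{equation}

Put $\zeta=a\kappa/2$. We claim that every internal node satisfies
\begin{equation}\label{eq:balanced}
\zeta u\le x\le(1-\zeta)u.
\end{equation}
Equation~\eqref{eq:foc} gives $af_0(u-x)\le f_1x$, which implies the first inequality. At the last internal node of a run we have $k=0$, so $e_u(x)>0$ and $u-x\ge a\kappa x$. This implies the second inequality at that node. Earlier nodes of the run have the same $u$ and smaller actions, so it holds for them too.

We record two consequences. A node $[l,u)$ with $u-l\le\zeta u$ is a leaf. If $x-\omega<\zeta x$, then $I^-$ is a leaf.

\emph{A short run.} Let $[0,u_j)$ be the node reached by $j$ initial rejections, when it exists. By \eqref{eq:balanced}, $u_j\ge\zeta^j$. The runs starting at these nodes are disjoint, and the last of these nodes is a leaf. Hence, for some $j\le\sqrt m$, the run from $[0,u_j)$ has $n\le\sqrt m$ internal nodes, where $n=0$ is allowed.

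Write $u=u_j$ and $e=e_u$. Let $x_1<\dots<x_n$ be the actions on this run, and let $x_0=0$. Choose $\Lambda\ge1$, depending only on $f$, such that $e$ is $\Lambda$-Lipschitz. Set
\[
C_1=\frac{\Lambda+f_1}{\beta f_0}\ge1,\qquad c=\frac{\zeta^2}{C_1}.
\]
We will show that
\begin{equation}\label{eq:excess}
e(x_n)\ge(1+1/c)^{-n}\zeta u.
\end{equation}
If $n=0$, this follows from $e(0)\ge f_0u\ge\kappa u$.

Suppose $n\ge1$. Then $e(x_n)>0$ by \eqref{eq:foc01}. Define $D_i=e(x_n)+x_n-x_i$, so that $e(x_i)\le\Lambda D_i$. Since $D_0\ge x_1\ge\zeta u$ and $D_n=e(x_n)$, it suffices to prove that
\[
D_{i-1}-D_i=x_i-x_{i-1}\le D_i/c\qquad\text{for }1\le i\le n.
\]
This is immediate if $D_i\ge cu$, so suppose $D_i<cu$. If $i<n$, then
\[
x_{i+1}-x_i\le D_i<\zeta^2u\le\zeta x_{i+1}.
\]
Thus $[x_i,x_{i+1})$ is a leaf, and the node with action $x_i$ has $k=1$ and $\bar x=x_{i+1}$. If $i=n$, it has $k=0$. In both cases \eqref{eq:foc01} gives
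\[
x_i-\omega\le C_1D_i<\zeta^2u\le\zeta x_i.
\]
So $[x_{i-1},x_i)$ is a leaf and $\omega=x_{i-1}$. Therefore $x_i-x_{i-1}\le C_1D_i\le D_i/c$, which proves \eqref{eq:excess}.

\emph{One more action.} The leaf $[x_n,u)$ has weight $\beta^j\gamma^n$. By \eqref{eq:gain} and \eqref{eq:excess},
\[
V^*-U_m\ge\frac{\beta^j\gamma^n\zeta^{2j+2}(1+1/c)^{-2n}}{4C_0}\ge e^{-C\sqrt m},
\]
because $j,n\le\sqrt m$. The remaining statements follow from Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Constant policies}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
We now work in the infinite tree of all histories. It is partitioned into runs, and the $i$th run has weights $b_i,\gamma b_i,\gamma^2b_i,\dots$.

\emph{Upper bound.} Fix a policy. Let $A_\sigma$ be the set of thresholds that generate $\sigma+$, and let $R_\sigma=x_\sigma\mu(A_\sigma)$. Then $R_\sigma\le V_c$ and $R_\sigma\le\int_{A_\sigma}\theta\,d\mu$. The value is
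\[
\sum_\sigma aw_\sigma R_\sigma=\int_0^1\sum_{\sigma:\ \gamma w_\sigma<z\le w_\sigma}R_\sigma\,dz.
\]
The inner sum has $\nu(z)=|\{i:b_i\ge z\}|$ terms, one for each run that starts with weight at least $z$. Its sets $A_\sigma$ are disjoint: if $\sigma+$ were a proper prefix of $\sigma'+$, we would have $w_{\sigma'}\le\gamma w_\sigma<z$. The inner sum is thus at most $\min\{\nu(z)V_c,V_o\}$, and
\[
V^*\le V_c\int_0^1\min\{\nu(z),K\}\,dz=B(K)V_c.
\]

\emph{Matching examples.} The case $K=1$ is attained by a point mass. Otherwise let $n=\lceil K\rceil$ and $\lambda_1=1$, and choose $\lambda_2,\dots,\lambda_n\in(0,1)$ with $\sum_i\lambda_i\le K$.

Each of the first $n$ runs defines an infinite string that is eventually all $+$. Order these strings lexicographically, with $-$ before $+$, so that the string of run $1$ is last. Assign them thresholds $t_1<\dots<t_n=1$ in this order. Set $t_{n+1}=\infty$, and space the thresholds so that $t_k/t_{k+1}=1-\lambda_i$ when $t_k$ belongs to run $i$. Let $\mu$ be supported on these thresholds, with $\mu[t_k,\infty)=t_1/t_k$. Then
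\[
V_c=t_1,\qquad V_o=t_1\sum_i\lambda_i\le KV_c.
\]

At history $\sigma$, play the least threshold whose string begins with $\sigma+$, or an action above $1$ if there is none. By induction, each threshold generates its own string. If $\sigma$ lies on run $i\le n$, whose threshold is $t_k$, then the support points in $A_\sigma$ are $t_{k'},\dots,t_k$ for some $k'\le k$. Therefore
\[
R_\sigma=t_{k'}\Big(\frac{t_1}{t_{k'}}-\frac{t_1}{t_{k+1}}\Big)\ge\lambda_iV_c.
\]
Summing along the runs gives $V^*\ge V_c\sum_i\lambda_ib_i$. The supremum of $\sum_i\lambda_ib_i$ over the permitted choices is $B(K)$.

\emph{Growth of $B$.} Let $h(z)$ count the histories of weight at least $z$. For $z\in(0,1]$, they form a finite subtree with $h(z)+1$ children outside it. These children have weights in $[\beta z,z)$. The $s$th powers of their weights sum to $1$, because $\gamma^s+\beta^s=1$. Hence
\begin{equation}\label{eq:kraft}
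z^{-s}\le h(z)+1\le(\beta z)^{-s}.
\end{equation}
This also holds for $1<z\le1/\beta$, where $h(z)=0$. Since $\nu(z)=1+h(z/\beta)$, we get $(\beta/z)^s\le\nu(z)\le z^{-s}$ on $(0,1]$. It follows that $\beta i^{-1/s}\le b_i\le i^{-1/s}$.

The three cases of the theorem are $s<1$, $s=1$ and $s>1$. They follow by summation, using in the first case that
\[
\sum_ib_i=1+\beta\sum_{t\ge0}(\gamma+\beta)^t=\frac{1-\gamma}{1-\gamma-\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relative}]
Given a policy with $m$ actions, round $\theta$ down to one of these actions or to $0$. This preserves the policy's value and does not increase $V_c$. The rounded distribution has at most $m$ positive atoms, so its mean is at most $m$ times its best constant value. Theorem~\ref{thm:frontier} then gives $V_m\le B(m)V_c$.

Write $B(\infty)=\sum_ib_i$. Since $\sup_FV^*/V_c=B(\infty)$,
\[
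\sup_F\Big(1-\frac{V_m}{V^*}\Big)\ge1-\frac{B(m)}{B(\infty)}.
\]
The right side equals $1$ if $s\ge1$, and is $\Theta(m^{1-1/s})$ if $s<1$.

For the converse when $s<1$, take $m$ large enough that $z=m^{-1/s}/\beta\le1$. Keep any given policy on the histories of weight at least $z$, and repeat its first action elsewhere. By \eqref{eq:kraft}, this uses at most $m$ actions. The other histories form at most $m$ subtrees, each of total weight at most $z/(1-\gamma-\beta)$. Since $R_\sigma\le V_c\le V^*$, the loss is at most $mzV^*/(1-\gamma-\beta)=O(m^{1-1/s})V^*$.
\end{proof}

\end{document}
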